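# THE COST OF PROVING A LOWER BOUND FOR A CONCAVE FUNCTION OVER A COMPACT CONVEX SET

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Any global method for the problem

$$\text{Minimize } f(x),\ \text{ s.t. } x\in D, \tag{1}$$

with $f$ concave and $D\subset R^n$ compact and convex, has to prove lower bounds. Building on [1, 2, 3], Tuy and Thai [4] obtained such bounds from two kinds of data alone: supporting hyperplanes of $D$ and values of $f$. They observed that the speed of the method depends on where these data are collected. In this paper we ask how well they can be collected. If $N$ well chosen data prove a bound, how many are needed by a method that has to find them?

Let $B$ be the unit ball and $0<\varepsilon<1/2$. We assume that $f$ is concave and 1-Lipschitz on $R^n$, and that $\varepsilon B\subset D\subset B$. An *oracle call* at $x$ returns $f(x)$ and an arbitrary supergradient, and either confirms $x\in D$ or separates $x$ from $D$.

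A *certificate* for a level $\gamma$ consists of halfspaces containing $D$ and points of $B$ at which $f\ge\gamma$, such that the intersection of the halfspaces lies in the convex hull of the points. Its *size* is the total number of halfspaces and points. The bounds of [4] are of this kind, with one halfspace and $n$ points for each cone.

A *bounding procedure* receives $\gamma$ and $\varepsilon$. It may announce that $\min_D f\ge\gamma-\varepsilon$ only when this is true, and it must do so whenever $\gamma$ has a certificate. Let $\alpha(n)$ be the infimum of the numbers $\alpha$ such that, for every $\eta>0$, some bounding procedure makes at most

$$C(n,\alpha,\eta)\,N^{\alpha}\varepsilon^{-\eta}$$

calls on every instance that has a certificate of size $N$. Only calls are counted, not arithmetic.

**THEOREM.** *Let $n\ge2$, and let $k$ be the largest integer with $k(k+1)/2\le n+1$. Then $k/2\le\alpha(n)\le(k+1)/2$. Moreover,*

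$$\alpha(n)=\frac k2=\frac12\left\lfloor\frac{\sqrt{8n+9}-1}{2}\right\rfloor$$

*if $n\le5$, if $n+1=k(k+1)/2$, and for all sufficiently large $n$.*

Thus in two, three or four variables, one method is within a factor $O(N^\eta\varepsilon^{-\eta})$ of the shortest certificate on every instance. From five variables on, no method is. The exponent then grows like $\sqrt{n/2}$.

Classical approximation theory [5] gives the worst-case order $\varepsilon^{-(n-1)/2}$, which ignores the instance. Certificates have served as a benchmark for Lipschitz optimization [6] and for learning convex bodies in low dimension [7]. Our method combines the reweighting that Clarkson [8] used for explicitly given nested polytopes with centerpoint queries as in [7].

The analysis needs large complete bipartite subgraphs in the incidence graph of points and halfspaces. The bound of Chan and Har-Peled [9, Lemma 3.10] would give the exponent $(\lfloor n/2\rfloor+1)/2$, and Sections 3–6 are devoted to improving on it. The recent paper [10] overcomes a related barrier for distances in $R^3$; we do not use it. The lower bound, in Section 7, starts from the squaring of linear forms used by Erickson [11].

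## 2. DESCRIPTION OF THE METHOD

Let $\bar\alpha$ be the upper bound asserted in the Theorem, and fix $\alpha>\bar\alpha$ and $\eta>0$. The letters $c,C$ denote positive constants that do not depend on the instance. The method tests points for which either answer is useful. They are supplied by the following lemma, proved in Sections 3–6.

**LEMMA 1.** *Let $0<\delta<1$, and let $\mu,\lambda$ be finitely supported probability measures on $\delta^{-1}B$. Suppose that $\mu\{z:\langle v,z\rangle\ge1+\delta\}\ge p>0$ for every $v\in\operatorname{supp}\lambda$. Then there is $z^*\in\operatorname{conv}\operatorname{supp}\mu$ such that $\lambda\{v:\langle v,z^*\rangle>1\}\ge cp^\alpha\delta^\eta$, and every closed halfspace containing $z^*$ has $\mu$-measure at least $cp^\alpha\delta^\eta$.*

Put $h=\varepsilon/100$. Let $K_1$ be the polar of $D$, and let $K_2=\{q\in B:f(q)\ge\gamma\}$.

A point $q\in B$ is *tested* by one call and is *accepted* if $f(q)\ge\gamma$. A point $a\in\varepsilon^{-1}B$ is tested by finding $x\in D$ that maximizes $\langle a,\cdot\rangle$ within $h$, which takes $O(\log(1/\varepsilon))$ calls by the ellipsoid method. It is accepted if $\langle a,x\rangle\le1$. In both cases a rejection yields a closed halfspace that contains the tested point and misses the corresponding $K_i$.

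We use a grid of mesh $h\varepsilon/n$. The *candidates* are of two kinds: grid points $a\in\varepsilon^{-1}B$ and grid points $q\in B$. A *demand* is a pair $(x,v)$ of grid points with

$$|x|\le2\sqrt n,\qquad |v|\le2\sqrt n/\varepsilon,\qquad\langle v,x\rangle\ge1+10h.$$

It is *met* by $a$ if $\langle a,x\rangle\ge1+h$, and by $q$ if $\langle v,q\rangle\ge1+h$.

*Initialization.* Test the $2n$ points $\pm\varepsilon e_i$ for membership in $K_2$, and give up if one is rejected. Give the candidates equal weights of total 1.

*General step.*

1. While some remaining demand is met by a total weight less than 1, double the weights of the candidates that meet it. Give up if this weight is zero.
2. For one of the two kinds, at least half of the remaining demands are now met by a weight at least $1/2$ of that kind. Apply Lemma 1, with $\delta=\varepsilon/(100n)$, to the normalized weights of that kind and the uniform measure on those demands. Test $z^*$.
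3. If $z^*$ is rejected, set to zero the weights of that kind in the resulting halfspace. If it is accepted, delete the demands with $\langle z^*,x\rangle>1$ (first kind) or $\langle v,z^*\rangle>1$ (second kind).
4. If no demand remains, announce the bound. Otherwise repeat the step.

**LEMMA 2.** *This is a bounding procedure. If $\gamma$ has a certificate of size $N$, it makes $O(N^\alpha\varepsilon^{-2\eta})$ calls.*

**Proof.** Suppose that no demand remains. Let $\Pi\supset D$ be the set of $x\in[-1,1]^n$ with $\langle a,x\rangle\le1+h$ for all accepted $a$. Let $\Pi'$ be the convex hull of the accepted $q$. If $x\in\Pi$ and a point $v$ of the polar of $\Pi'$ had $\langle v,x\rangle>1+30h$, then the grid points nearest to $(1-3h)x$ and $(1-3h)v$ would form an undeleted demand. Hence $\Pi\subset(1+30h)\Pi'$, and $f\ge\gamma-\varepsilon$ on $D$.

Now consider a certificate with halfspaces $\langle a_i,x\rangle\le1$ and points $q_j$. For all $x,v$,

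$$\langle v,x\rangle\le\max_i\langle a_i,x\rangle\cdot\max_j\langle v,q_j\rangle,$$

and the two factors are at least $|x|$ and $\varepsilon|v|$. Replace $a_i,q_j$ by the grid points nearest to $(1-h)a_i,(1-h)q_j$. These $N$ candidates lie in $K_1,K_2$, so their weights are never set to zero. Each factor above keeps at least $1-2h$ times its value. Since $(1-2h)^2(1+10h)>(1+h)^2$, every demand is met by one of them. In particular, the procedure does not give up.

Each doubling therefore doubles one of these $N$ weights, which was less than 1, and adds less than 1 to the total. So the total weight ever created is at most $W=CN\log(1/\varepsilon)$. By Lemma 1, a rejection removes weight at least $cW^{1-\alpha}\varepsilon^\eta$, and an acceptance removes at least a fraction $cW^{-\alpha}\varepsilon^\eta$ of the remaining demands. There are $\varepsilon^{-O(1)}$ demands. Hence there are $O(W^\alpha\varepsilon^{-\eta}\log(1/\varepsilon))$ tests. ∎

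## 3. EXISTENCE OF TEST POINTS

For sets $S,T$ of vectors put $t(S,T)=\sup_{S\times T}|\langle x,y\rangle|$. Let $1<P\le Q<\infty$ and $1/P+1/Q<1$, and write

$$\theta_1=1-1/P,\qquad\theta_2=1-1/Q,\qquad\sigma=Q\theta_1,\qquad\sigma'=P\theta_2.$$

Then $\sigma\ge\sigma'>1$.

Let $X,Y\subset R^r$ be compact, with $\langle x,y\rangle\ge0$ on $X\times Y$. Call a probability measure $\pi$ on $X\times Y$ *spread* if $\langle x,y\rangle=0$ almost surely and, for some probability measures $\mu,\lambda$ and some $C,\eta>0$,

$$\pi(S\times T)\le C\mu(S)^{\theta_1+\eta}\lambda(T)^{\theta_2+\eta}\,t(S,T)^\eta \tag{2}$$

for all Borel sets $S,T$. This property survives *reweighting*, by which we mean passing to a probability measure of bounded density with respect to $\pi$.

**PROPOSITION.** *If $r\le n+1$ and $1/P+1/Q<1/\bar\alpha$, there is no spread measure.*

**Proof of Lemma 1, given the Proposition.** Put $x=(1,z)$ and $y=(1,-v)$. Let $\pi$ be the restriction of $\mu\times\lambda$ to $\{\langle x,y\rangle\le-\delta\}$. For $\kappa>0$, choose a rectangle of positive $\pi$-measure that maximizes

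$$\frac{\pi(S\times T)}{\mu(S)\lambda(T)\,\big(\mu(S)^{-\kappa}+\lambda(T)^{-\kappa}\big)^{1/(\kappa\alpha)}\,t(S,T)^\eta}.$$

We claim that, for some $\kappa=\kappa(n,\alpha,\eta)$, the inequality $\langle x,y\rangle<0$ always holds on at least a fraction $\kappa$ of this rectangle, measured by $\mu\times\lambda$.

If not, take counterexamples with $\kappa\to0$, and normalize the three measures on the maximizing rectangle. Represent $x$ by its coordinates in a basis of $\operatorname{span}S$ of maximal volume chosen from $S$. Represent $y$ by its products with this basis, divided by $t(S,T)$. All vectors now lie in $[-1,1]^{n+1}$. By maximality there is $\omega\in[0,1]$ such that, for all $S',T'$,

$$\pi(S'\times T')\le\mu(S')\lambda(T')\big(\omega\mu(S')^{-\kappa}+(1-\omega)\lambda(T')^{-\kappa}\big)^{1/(\kappa\alpha)}t(S',T')^\eta.$$

The right side increases with both measures, since $\alpha>1$. Pass to a subsequence along which $\omega$ converges and the measures converge weakly. Applying the inequality to small neighbourhoods of compact sets, we obtain in the limit

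$$\pi(S'\times T')\le\mu(S')^{1-\omega/\alpha}\lambda(T')^{1-(1-\omega)/\alpha}t(S',T')^\eta.$$

By regularity this holds for Borel sets. In the limit, $\langle x,y\rangle\ge0$ on $\operatorname{supp}\mu\times\operatorname{supp}\lambda$, and $\langle x,y\rangle\le0$ holds $\pi$-almost surely. Take $1/P$ and $1/Q$ slightly larger than $\omega/\alpha$ and $(1-\omega)/\alpha$, decrease $\eta$, and exchange $x,y$ if necessary. Then $\pi$ is spread, contrary to the Proposition. This proves the claim.

Comparison with the whole rectangle gives $\min(\mu(S),\lambda(T))\ge cp^\alpha\delta^{3\alpha\eta}$. Normalize $\mu,\lambda$ on $S,T$. By the claim, a fraction at least $\kappa/2$ of the halfspaces $\{\langle v,\cdot\rangle>1\}$ have $\mu$-measure at least $\kappa/2$. By the packing theorem for halfspaces [12], they fall into a bounded number of classes, within each of which symmetric differences have measure less than $\kappa/(2n+2)$.

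Take the heaviest class, a member $H$ of it, and a centerpoint $z^*$ of $\mu$ restricted to $H$. Every closed halfspace containing $z^*$ meets $H$ in measure at least $\kappa/(2n+2)$. Consequently $z^*$ lies in every member of the class. As $\eta$ is arbitrary, the Lemma follows. ∎

Until the end of Section 6, $(x,y)$ has a spread law $\pi$. We write $H$ for entropy and $I$ for mutual information.

**LEMMA 3.** *Let $A$ be a function of $(x,y)$ with finitely many values. Suppose that each event $A=a$ lies almost surely in a rectangle with $t(S,T)\le t_a$. Then, with $C$ independent of $A$,*

$$H(A)+C\ge\theta_1I(A;x)+\theta_2I(A;y)+\eta\,E\log(1/t_A). \tag{3}$$

*The same holds with $(y,\xi)$ in place of $y$, where $\xi$ is independent of $(x,y)$.*

**Proof.** Let $f_a,g_a$ be the densities of the laws of $x,y$ given $A=a$, with respect to $\mu,\lambda$. Put $J_1=\lfloor\log_+f_A(x)\rfloor$ and $J_2=\lfloor\log_+g_A(y)\rfloor$. By (2) and Markov's inequality, $(A,J_1,J_2)=(a,i,j)$ has probability at most $Ce^{-(\theta_1+\eta)i-(\theta_2+\eta)j}t_a^\eta$. This bounds $H(A,J_1,J_2)$ from below. Now use $H(J_i)\le\eta EJ_i+C$, together with $EJ_1\ge I(A;x)-1$ and $EJ_2\ge I(A;y)-1$.

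For the last assertion, let $T$ be a set of pairs $(y,\xi)$. Apply (2) to the level sets of $y\mapsto\Pr((y,\xi)\in T)$ and integrate. Jensen's inequality gives (2) for $T$. ∎

We shall also use the cutting theorem [13]. Given a random slab in $R^m$ and $s\ge2$, any simplex can be divided into at most $Cs^m$ simplices, the interior of each being *crossed* by the boundary of the slab with probability at most $1/s$. If the slab depends on $x$, and $\Delta$ is one of these simplices chosen in any random way, then data processing gives

$$I(\Delta;x)\ge\Pr(\Delta\text{ is crossed})\log s-\log2. \tag{4}$$

## 4. THE FACES OF A SPREAD MEASURE

Restrict $x$ to a subspace of least dimension having positive probability, and project $y$ onto this subspace. We may thus assume that the law of $x$ charges no proper subspace of $R^r$.

Next let $q$ be the least dimension of a subspace charged by the conditional law $\pi_y$ of $x$, for a set of $y$ of positive probability. Select such a subspace $G(y)$ measurably, and restrict $\pi$ to $x\in G(y)$. Then $\pi_y$ is carried by $G(y)$ and charges none of its proper subspaces. Also $y\perp G(y)$. Put $\ell=r-q$. By (2), $x$ and $y$ are almost surely nonzero.

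**LEMMA 4.** $q\ge3$.

**Proof.** If $q\le2$, then almost surely $x$ lies in the relative interior of the cone generated by $\operatorname{supp}\pi_y$. Every vector of $Y$ orthogonal to $x$ is then orthogonal to $G(y)$. Hence the subspaces $W(x)=\operatorname{span}(Y\cap x^\perp)$ and $W'(y)=\operatorname{span}(Y\cap G(y)^\perp)$ coincide almost surely.

Each rectangle $\{W=W_0\}\times\{W'=W_0\}$ has $t=0$, so it is null. We may therefore discard the atoms of the images of $\mu$ and $\lambda$, and divide the remaining subspaces into $j$ classes, each of measure at most $2/j$ for both images. By (2), $1\le Cj(2/j)^{\theta_1+\theta_2}$, which fails for large $j$. ∎

The next lemma is the main use of convexity. We locate $y$ step by step in a chart of dimension $\ell-1$. At each step, either the faces through $y$ look flat, so that a cutting reveals much about $x$, or the possible vectors $y$ come much closer to an affine subspace.

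**LEMMA 5.** $\ell\ge\sigma+1$.

**Proof.** Suppose that $m=\ell-1<\sigma$, and choose $M>q$ with $\sigma(1-q/M)>m$.

*Preparation.* Consider $y$ together with $M$ conditionally independent samples of $x$. Take a typical point $(y^0,x^1,\dots,x^M)$ of the support of their joint law. Any $q$ of the $x^i$ form a basis of a subspace $G_0\perp y^0$.

We shall choose, in this order, a large $s$, a small $\omega$, a small $\beta$ and a large integer $N$. Put $\tau=\beta^2$ and $\delta=\beta^{N+1}$. Below, $C$ is independent of these four parameters, $C_\omega$ may depend on $\omega$, and $O(1)$ may depend on all but $N$.

Let $X_i(y)$ be the part of $\operatorname{supp}\pi_y$ within distance $\tau$ of $x^i$. After reweighting, $|y-y^0|<\tau$, and the law of $x$ given $y$ is an equal mixture of $M$ laws carried by the sets $X_i(y)$. A positive multiple of $y$, with factor close to 1, has the form

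$$\hat y=y^0+u+w,\qquad w\in G_0,\quad u\in(G_0+Ry^0)^\perp=R^m.$$

Put $v=u+\delta\xi$, where $\xi$ is independent and uniform on $[0,1]^m$.

We refine a partition of the pairs $(y,\xi)$ in rounds. Each class $\Sigma$ carries a counter $j$, a simplex $\Delta\subset R^m$ and an affine map $g:R^m\to G_0$, such that

$$v\in\Delta,\qquad|w-g(v)|\le\beta^j\qquad\text{on }\Sigma. \tag{5}$$

At the start there is one class, with $j=0$, $g=0$ and a fixed simplex. A class with $j=N$ is no longer refined.

By compactness there are finitely many cubes and open slabs such that every nonempty compact convex subset of the standard simplex contains one of the cubes or lies in one of the slabs. We can require each slab to cover at most a fraction $\omega$ of the simplex. Carry this family affinely to $\Delta$. For $m=0$ there is one cube, a point, and no slab.

For $x\in X$, let $K_x$ be the convex hull of the points $v$ that come from pairs in the closure of $\Sigma$ with $\langle x,y\rangle=0$. Call $x$ *fat* if $K_x$ contains one of the cubes. Call $y$ *rich* if at least $q$ of the sets $X_i(y)$ contain a fat vector. A round first separates the rich part of $\Sigma$ from the rest.

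*The rich part.* Divide it according to $q$ such indices and a cube for each. This gives at most $C_\omega$ classes. We show that their counters can be increased by 1.

Put $a_x(v)=\langle x,y^0+v+g(v)\rangle$. By (5), for every vector $x$,

$$|\langle x,\hat y\rangle-a_x(v)|\le C|x|\beta^j\quad\text{on the closure of }\Sigma. \tag{6}$$

Let $x,x'$ be fat vectors with the same index and the same cube. Since all products on $X\times Y$ are nonnegative, (6) gives $a_{x-x'}\ge-C\tau\beta^j$ on $K_{x'}$ and $a_{x-x'}\le C\tau\beta^j$ on $K_x$. Both bounds hold on the cube. Hence $|a_{x-x'}|\le C_\omega\tau\beta^j$ on $\Delta$, and $|\langle x-x',\hat y\rangle|\le C_\omega\tau\beta^j$ on $\Sigma$.

Fix one member of a new class, with fat vectors $x_1^*,\dots,x_q^*$. Every member is orthogonal to its own fat vectors, so $|\langle x_i^*,\hat y\rangle|\le C_\omega\tau\beta^j$ throughout the class. Define $g'$ by the $q$ equations $\langle x_i^*,y^0+v+g'(v)\rangle=0$. For small $\beta$,

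$$|w-g'(v)|\le C_\omega(\tau\beta^j+\delta)\le\beta^{j+1}.$$

This is (5) with $j+1$.

For fat $x$, (6) also gives $|a_x|\le C\beta^j$ on a cube, and hence $\langle x,\hat y\rangle\le C_\omega\beta^j$ on $\Sigma$. The $q$ fat vectors of a rich $y$ form a uniformly conditioned basis of $G(y)$. So each new class lies in a rectangle with $t\le C_\omega\beta^j$.

*The remaining part.* Here $x$ is fat with conditional probability at most $q/M$. To every other $x$ assign a slab containing $K_x$; almost surely it contains $v$. Cut $\Delta$ with respect to the conditional law of this slab, and divide the part according to the simplex $\Delta'$ containing $v$. If $x$ has a slab that does not cross $\Delta'$, then $\Delta'$ lies in the closed slab, and $\operatorname{vol}\Delta'\le\omega\operatorname{vol}\Delta$. Call this a *collapse*.

*The count.* Let $U$ be the class after any finite number of rounds. Let $a,b,e$ be the expected numbers of cuttings, rich rounds and collapses. The chain rule, (4) and the bound on $t$ give

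$$H(U)\le a(m\log s+C)+C_\omega b,$$
$$I(U;x)\ge\big(a(1-q/M)-e\big)\log s-a\log2,$$
$$E\log(1/t_U)\ge b\log(1/\beta)-O(1).$$

Because of the noise $\xi$, a class has probability at most $\delta^{-m}\operatorname{vol}\Delta$. Therefore

$$e\log(1/\omega)\le H(U)+m\log(1/\delta)+C.$$

By Lemma 3, $H(U)+O(1)\ge\sigma I(U;x)+Q\eta E\log(1/t_U)$. With $\zeta=\sigma\log s/\log(1/\omega)$, these inequalities combine to

$$a\big[\sigma(1-q/M)\log s-\sigma\log2-(1+\zeta)(m\log s+C)\big]+b\big[Q\eta\log(1/\beta)-(1+\zeta)C_\omega\big]\le\zeta mN\log(1/\beta)+O(1).$$

Choose $s$ and $\omega$ so that the first bracket is at least 1 and $\zeta m\le Q\eta/4$. Choose $\beta$ so that the second is at least $\frac12Q\eta\log(1/\beta)$. Then $a$ stays bounded as the number of rounds grows. So the refinement stops almost surely, and $b\to N$. We obtain $\frac14Q\eta N\log(1/\beta)\le O(1)$, which is false for large $N$. ∎

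## 5. COUNTING DIMENSIONS

This section uses only (2) and the following data. We have a Borel vector $p=p(x)\in R^r$, whose law charges no proper subspace, and a Borel subspace $G=G(y)\ni p$ of codimension $\ell\ge\sigma+1$. Section 4 provides such data with $p=x$. Scale $p$ to have first coordinate 1, and let $g$ be the orthogonal projector onto $G$.

Restrict the law of $(p,g)$ to an irreducible real variety of least dimension having positive probability. It then charges no proper subvariety. Let $K\subset R$ be a countable real closed field of definition. Over any given countable extension of $K$, almost every sample is a generic point of the variety. Fix a point $(p,g)$ of the support that is generic over $K$.

For real tuples, let $d(A|A')$ be the transcendence degree of $K(A,A')$ over $K(A')$, and put $i(A;A'|A'')=d(A|A'')-d(A|A',A'')$. Empty conditions are omitted, and subspaces are regarded as tuples. These quantities obey the same chain rules and submodularity as $H$ and $I$. In this section "independent" means algebraically independent.

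**LEMMA 6.** *For every real tuple $A$,*

$$i(A;p)-i(A;p|g)\le\frac{i(A;p)}P+\frac{i(A;g)}Q. \tag{7}$$

**Proof.** Put $h_1=i(A;p)$, $h_2=i(A;g)$ and $a=i(A;p,g)$. The assertion is that $a\ge\theta_1h_1+\theta_2h_2$, which is trivial if $a=0$.

Adjoin to $K$ a transcendence basis of $A$ over $K(p,g)$, and replace $A$ by a transcendence basis of $A$ over the enlarged field. Now $A\in R^a$, $d(A|p)=a-h_1$ and $d(A|g)=a-h_2$, and $A$ is algebraic over $(p,g)$. By the implicit function theorem, $A$ extends to a function of the generic samples near $(p,g)$ that satisfies the same algebraic relations. These samples have positive probability. On them, $A$ almost surely avoids any given algebraic hypersurface. It lies on a variety of dimension $a-h_1$ determined by $x$, and on one of dimension $a-h_2$ determined by $y$, both of bounded complexity.

Guth's theorem [14, Theorem 0.3] states that, for a finite family of $j$-dimensional varieties of bounded complexity in $R^a$, there is a nonzero polynomial of degree at most $L$ such that each component of the complement of its zero set meets a fraction $O(L^{j-a})$ of the family. The same holds for a probability measure on such varieties. Indeed, apply it to longer and longer samples and take a limit of the normalized polynomials. Each component of the limit is exhausted by relatively compact connected finite unions of rational balls, and the law of large numbers applies to all of these at once.

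Multiply the polynomials obtained for $\mu$ and for $\lambda$. The complement of the zero set has $O(L^a)$ components. By (2), each contains $A$ with probability $O(L^{-\theta_1h_1-\theta_2h_2})$. Let $L\to\infty$. ∎

We need two standard facts. First, independent real copies of a tuple over a countable field exist: perturb a transcendence basis. Second, independent extensions of a real closed subfield of $R$ are linearly disjoint [15, Ch. VIII]. So linear independence persists under independent extensions, and the algebraic relations of an independent pair are determined by those of its members. Copies over a tuple are always taken over the real closure of its field.

Let $p_1=p,p_2,\dots$ be independent copies of $p$ over $g$. Their algebraic relations are symmetric, so (7) may be used below with any $p_j$ in place of $p$.

Let $T(p)$ be spanned by $p$ and its images under all $K$-derivations into $R$. This is the tangent space of the cone over the variety of $p$. Define $T'(p)\subset T(p)\cap G$ in the same way, using $K(g)$-derivations. As in the theory of secant varieties [16], we add these spaces one at a time. Put

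$$E_j=T(p_1)+\dots+T(p_j),\qquad m_j+1=\dim E_j-\dim E_{j-1},$$
$$c_j=\dim E_j-\dim(E_{j-1}+T'(p_j)),\qquad s_j=c_1+\dots+c_j,\qquad a_j=i(E_j;g).$$

By symmetry, $m_j$ and $c_j$ are nonincreasing. Also $E_j+G$ has codimension at least $\ell-s_j$. Call $j$ *regular* if $a_{i-1}<\sigma$ and $s_{i-1}<\ell$ for all $i\le j$. Put $z=P/Q$, so that $\sigma'=P-z$ and $P-\sigma z=1$.

**LEMMA 7.** *Let $j$ be regular.*

(a) *We have $1\le c_j\le m_j$, $a_j\le s_j$ and $m_j\ge c_j\sigma'-a_{j-1}z$.*

(b) *If $j+1$ is regular, then $m_j\ge\min(m_{j+1}+1,\sigma')$.*

(c) *If $j<\sigma$ and $s_j<\ell$, then $m_j\ge2$.*

**Proof.** (a) Put $E=E_{j-1}$. Since $i(E;p_j|g)=0$, (7) gives $i(E;p_j)\le a_{j-1}/\sigma<1$. So $E$ and $p_j$ are independent, and $p_j\notin E$.

Let $u$ be the projective point defined by $p_j$ modulo $E$. Its homogeneous coordinates are linearly independent over the real closure of $K(E)$. Counting derivations, we find $d(u|E)=m_j$ and $d(u|E,g)=m_j-c_j$. If $c_j=0$, the coordinates would remain linearly independent over $K(E,g)$. This is impossible, since $p_j\in E+G\ne R^r$.

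The space $E_j/E$ is the tangent space of $u$ over $K(E)$. So $E_j$ is determined by $(E,u)$, and $a_j\le a_{j-1}+c_j$. Finally, (7) for $A=(E,u)$ reads $c_j\le m_j/P+(a_{j-1}+c_j)/Q$. This proves (a).

Now let $q_1,q_2,\dots$ be copies of $p$ that are independent over $K$, and put $F_j=T(q_1)+\dots+T(q_j)$. By the independence just proved and induction, $(E_{j-1},p_j)$ has the same algebraic relations over $K$ as $(F_{j-1},q_j)$ whenever $j$ is regular.

(b) Suppose that $m_j=m_{j+1}$. For a further independent copy $q$, the space $T(q)\cap F_j$ is then unchanged if any one of $q_1,\dots,q_j$ is omitted. Exchanging the points one at a time, we see that $T(q)\cap F_{j-1}$ is unchanged when $F_{j-1}$ is replaced by an independent copy.

Hence $T(p_j)\cap E=T(p_j)\cap F$ for a copy $F$ of $E$ that is independent of $(E,p_j,g)$. The point $u'$ defined by $p_j$ modulo $F$ therefore has $d(u'|F)=m_j$ and $d(u'|F,g)=m_j-c_j$. Now (7) for $A=(F,u')$ gives $m_j\ge c_j\sigma'$.

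(c) Put $h=i(E_j;p_j)=i(F_j;q_j)\le m_j$. We first show that $d(F_j)=jh$. Take copies $q_i'$ of the $q_i$ over $F_j$, independent over $F_j$. Every algebraic relation among the $q_i'$ holds among the $q_i$, so the $q_i'$ are independent over $K$. Their tangent spaces lie in $F_j$, and so they span it. Thus $jm_1=d(F_j)+j(m_1-h)$, as required.

Since the $p_i$ are independent over $g$, we have $d(E_j|g)\ge j\,i(E_j;p_j|g)$. Hence $a_j\le jw$, where $w=h-i(E_j;p_j|g)$. If $w\ge1$, then (7) for $A=E_j$ gives $m_j\ge w(P-jz)>1$. Otherwise $a_j=0$. Then $j+1$ is regular, and (a) gives $m_j\ge m_{j+1}\ge\sigma'>1$. ∎

**LEMMA 8.** *Let $k\ge3$ be an integer with $1/P+1/Q<2/k$, and put $r^*=(k+1)(k+2)/2$. Then $r>k(k+1)/2$. If $k$ exceeds an absolute constant, then $r\ge r^*-1$, with equality only if $m_1=k-1$ and $c_1=1$.*

**Proof.** We have $\sigma-1=Q(1-1/P-1/Q)$ and $\sigma'-1=P(1-1/P-1/Q)$. So the hypothesis gives

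$$P>k(1+z)/2,\qquad\sigma>k-1,\qquad\sigma+\sigma'>2k-2.$$

Let $1\le L\le\lceil\sigma\rceil$ be an integer, and let $J$ be the first index with $s_J\ge L$. By Lemma 7(a), all $j\le J$ are regular. Moreover $r\ge\dim E_J+(\ell-s_J)_+$ and $\ell>L$. If $s_J>L$, we truncate $c_J$ in the estimates so that $s_J=L$; this lowers the bound for $m_J$ by more than 1. In either case

$$r\ge1+\sum_{j\le J}(c_j\sigma'-s_{j-1}z+1)\ge1+PL-\sum_{i=1}^L(iz-1)_+. \tag{8}$$

Take $L=\lceil\sigma\rceil\le Q$ and use $(iz-1)_+\le(i-1)z$. The resulting expression increases with $L$ up to $Q$, so we may evaluate it at $\sigma$. With $\rho=1/z$ this gives

$$2r\ge\rho(P^2-1)+P+1. \tag{9}$$

If $\rho>k+1$, then (9) yields $2r>(k+1)(k^2/4-1)+k^2/2+k/2+1\ge k^2+k$. If $\rho\le k+1$, take $L=k$ in (8). Since $\sum_{i\ge1}(1-iz)_+\le\rho/2$, we get

$$r>1+k^2/2+k-(k/\rho+\rho)/2\ge k(k+1)/2.$$

This proves the first assertion.

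Now let $k$ be large and $r<r^*$. Then (9) forces $\rho=1+O(k^{-1/2})$, and hence $\sigma'\ge k-O(\sqrt k)$. Let $e$ be the least positive integer with $\sigma'>k-1-e$. Then $e=O(\sqrt k)$, and we may take $L=k-1+e$. By Lemma 7(b), $m_j\ge\min(m_{j+1}+1,k-e)$ for $j<J$. We distinguish two cases.

1. $c_1=1$. Then $J=L$ and $m_L\ge1$, so
$$r\ge\sum_{i=0}^L\big(\min(i,k-e)+1\big)=r^*-1+\tfrac12(e-1)(2k-3e).$$
Thus $e=1$, $r=r^*-1$ and $m_1=k-1$.

2. $c_1\ge2$. Let $s$ be the part of $L$ contributed by the steps with $c_j\ge2$, and put $b=L-s$. The numbers $s_{j-1}$ of these steps are less than $s$ and differ by at least 2. So these steps contribute at least $s\sigma'-s^2/4$ to $r$. If $b>0$, then $J\le L-1<\sigma$, and $m_J\ge2$ by Lemma 7(c). The last $b$ steps therefore contribute at least
$$\sum_{i=1}^b\min(i+2,k-e+1)=\tfrac12(b+2)(b+3)-O(e^2).$$
Substituting $b+2=k+1+e-s$, we obtain
$$r-r^*\ge ek+s^2/4-O(es)-O(e^2)\ge ek-O(e^2)>0.$$
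This contradicts $r<r^*$. ∎

## 6. THE REMAINING CASE

Lemmas 4 and 5 give $r\ge6$, which proves the Proposition for $n\le4$. The first part of Lemma 8 proves it when $n+1=k(k+1)/2$. Applied to $k+1$, it also proves it whenever $\bar\alpha=(k+1)/2$. For large $n$ it remains to exclude the case of equality.

**LEMMA 9.** *Let $k$ be large and $1/P+1/Q<2/k$. For the data $p=x$ of Section 4, the case $r=r^*-1$, $m_1=k-1$, $c_1=1$ cannot occur.*

**Proof.** Put $m=k-1$. The spaces $T'\subset T$ are defined at almost every sample, and $T'$ is a hyperplane of $T$. Let $\Lambda(x)$ be the largest subspace contained in $T'$ almost surely given $x$.

Suppose first that $\dim\Lambda(x)\ge2$ with positive probability. Select a projective line in $\Lambda(x)$ through $x$; it lies in $G(y)$. After restriction, it is a generic member of an irreducible family of lines. These lines sweep out an irreducible variety of dimension at least 2 that spans the whole space. Its section by a generic hyperplane $H_0$ is irreducible and spans $H_0$ [17, Proposition 18.10], and our line meets $H_0$ in a generic point $p'(x)$ of this section. Section 5 now applies to $p'$ and $G(y)\cap H_0$, in dimension $r^*-2$. This contradicts Lemma 8.

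So $\Lambda(x)=Rx$ almost surely. Let $u\in R^m$ consist of $m$ algebraically independent coordinates of $p$. Locally, $p$ is a smooth function of $u$. Since $c_1=1$, there is a polynomial $\psi$ with $\psi(u,g)=0$ and $\nabla_u\psi\ne0$ almost surely, and $T'/Rp$ corresponds to the kernel of this gradient. Given $x$, the gradients therefore span $R^m$.

Reweighting as in Lemma 5, we find a basis $\nu^1,\dots,\nu^m$ of $R^m$ with the following property. For every small $\tau$ we may assume that $u$ lies in a ball of radius $\tau$ and that $|\nabla_u\psi-\nu^i|\le\tau$, where the index $i$ is uniform and independent of $x$. This index is determined by $y$.

We shall first locate $x$ and then the tangent hyperplane belonging to $y$, so that the two sides share the cost. Take $1/\tau$ to be an integer. Let $U_j$ be the cell containing $u$ in the grid of mesh $\tau^j$, and put $H_j=H(U_j)$. Below, $C$ is independent of $\tau$.

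Suppose that a random variable $Z$ determines $i$ and a function $\varphi$ on the cell $U_a$, with $|\nabla\varphi-\nu^i|\le C\tau$ and $|\varphi(u)|\le C\tau^b$, where $a<b$. We claim that

$$I(Z;U_b|U_a)\ge(H_b-H_a)/m-C(b-a). \tag{10}$$

Indeed, for $a\le j<b$, the pair $(Z,U_j)$ determines $\langle\nu^i,u\rangle$ within $C\tau^{j+1}$. So $I(Z;U_{j+1}|U_j)+C$ is at least the mean over $i$ of the entropy of this coordinate at scale $\tau^{j+1}$, given $U_j$. The $m$ coordinates together determine $U_{j+1}$ up to $C$ choices. Summing over $j$ gives (10). This is the Loomis–Whitney argument, repeated over scales as in [18].

Fix a large $N$. Taking $Z=y$ in (10), we have $I(U_N;y)\ge H_N/m-CN$.

On the cell $U_N$, linearize $\psi$ at the centre, and normalize its derivative along $\nu^i$ to be $|\nu^i|^2$. This gives an affine function $\varphi_\vartheta$ with $|\varphi_\vartheta(u)|\le C\tau^{2N}$. Its parameter $\vartheta=\vartheta(y)\in R^m$ lies in a simplex of diameter $O(\tau)$. Each $x$ defines the slab $\{\vartheta:|\varphi_\vartheta(u)|<2C\tau^{2N}\}$.

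Reveal $U_N$ and $i$, and repeat the following round. Cut the current simplex with respect to the conditional law of the slab, given all that has been revealed, and refine the cutting so that diameters halve. Reveal the simplex containing $\vartheta$, and whether it is crossed. Stop if it is not. The process ends after boundedly many rounds.

Let $A$ be the whole record, and let $d$ be the expected number of rounds. Put $h=H(A|U_N)$ and $\Gamma=I(A;x|U_N)$. Then

$$h\le C+d(m\log s+C),\qquad I(A;y|U_N)\ge h-d\log2,\qquad\Gamma\ge(d-1)\log s-d\log2,$$

the last by (4). The final simplex lies in the closed slab of $x$. So (10) applies to $Z=A$, and

$$\Gamma\ge(H_{2N}-H_N)/m-CN.$$

Given $\kappa>0$, take $s$ large. Then (3) yields

$$H_N/P+CN+O(1)\ge(\theta_1-m/Q-\kappa)\Gamma+\theta_2H_N/m,$$

where $O(1)$ is independent of $N$. For small $\kappa$ the coefficient of $\Gamma$ is positive, because $\sigma>m$.

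Each value of $U_N$ lies in a rectangle with $t\le C\tau^N$. So (3) also shows that the finite number $b_0=\liminf H_N/N$ is at least $\eta\log(1/\tau)$. Along a sequence attaining this lower limit, we obtain

$$b_0/P+C\ge(\theta_1+\theta_2-m/Q-\kappa)\,b_0/m.$$

Letting $\tau\to0$ and $\kappa\to0$ gives $(m+1)(1/P+1/Q)\ge2$, contrary to the hypothesis. ∎

This completes the proofs of the Proposition and of Lemma 1. With Lemma 2, it proves the upper bounds of the Theorem.

## 7. NO PROCEDURE DOES BETTER

**LEMMA 10.** *If $k\ge2$ and $k(k+1)/2\le n+1$, then $\alpha(n)\ge k/2$.*

**Proof.** We may take $n=k(k+1)/2-1$, since one can add variables that $f$ ignores and replace $D$ by its product with a cube. We omit the translation and constant scaling needed to fit the examples into $B$.

For $k=2$, take $D=\frac12B$, $f=\frac12(\frac12+\varepsilon-|x|)$ and $\gamma=0$. There is a certificate of size $O(\varepsilon^{-1/2})$. The answers remain valid if $|x|$ is replaced by the gauge of the convex hull of $D$ and the unit vectors in the queried directions. So $\Omega(\varepsilon^{-1/2})$ calls are needed.

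Let $k\ge3$ and $d=k-1$. Identify $R^n$ with the symmetric $k\times k$ matrices whose first entry is 1. Give a large fixed cube in $R^d$ its uniform probability measure, and put $v(z)=(1,z)(1,z)^T$. Let $C(a)$ be the compact convex set of the means of $v(z)$ under densities bounded by $1/a$. We use three elementary facts.

(i) A closed halfspace containing $C(a)$ omits $v(z)$ only on a set of measure less than $a$.

(ii) On $C(a)$ we have $\det M\ge ca^2$, since $\det M$ is the determinant of the covariance.

(iii) A positive definite $M$ with entries bounded by 3 is the mean of $v(z)$ over an ellipsoid in the cube, whose measure is proportional to $\sqrt{\det M}$.

*The constraint set.* Let $W$ be a large integer. Fix affinely independent points $s_1,\dots,s_d\in[0,1]^{d-1}$. For $b\in[0,1]^d$ put

$$M_b=\frac1d\sum_iv(s_i,b_i)+W^{-2}e_ke_k^T.$$

Let $u_b$ be the vector with last coordinate 1 that is orthogonal to all $(1,s_i,b_i)$. Then $u_b^TM_bu_b=W^{-2}$. The least eigenvalue and the determinant of $M_b$ are at least $cW^{-2}$.

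The matrix $M_b$ is an affine function of the pairs $(b_i,b_i^2)$. Let $\Pi$ be the polygon with vertices $(j/W,j^2/W^2)$, $0\le j\le W$. Since $n\ge2d$, we can regard this function as an affine map on $\Pi^d\times[0,1]^{n-2d}$. Perturb it by $O(W^{-3})$ so that all its singular values are at least $W^{-3}$, and let $D$ be the image.

The polytope $D$ has $O(W)$ facets. For every $b$ it contains a matrix $M$ with

$$u_b^TMu_b\le CW^{-2}. \tag{11}$$

It also contains a ball of radius $\varepsilon=cW^{-3}$ about the image $o$ of the point with $(1/2,1/3)$ in each copy of $\Pi$ and $1/2$ elsewhere. The matrix $o$ is uniformly positive definite. So a ball $B_0$ about $o$ of fixed radius $c_0$ consists of uniformly positive definite matrices. By (iii), $B_0\subset C(a)$ for $a=W^{-k/2}$.

*The function.* Draw $N=\lceil CW\log W\rceil$ independent uniform points $z_i$. A quadratic polynomial with negative mean on an ellipsoid is negative on a fixed fraction of it. Hence, by (iii), every open halfspace containing a vertex of $D$ contains $v(z)$ with probability at least $c/W$. By the $\varepsilon$-net theorem [19], $D\subset\operatorname{conv}\{v(z_i)\}$ with probability at least $0.9$.

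Let $f=c_0(1-\phi)$, where $\phi$ is the gauge about $o$ of the convex hull of $C(a)$ and all the $v(z_i)$. With probability at least $0.9$, the level $\gamma=0$ has a certificate of size $O(W\log W)$.

*The answers.* The oracle keeps the convex hull $C'$ of $C(a)$ and the points $v(z_i)$ revealed so far. At $o$ it returns the supergradient 0. For any other query, it takes the point of $\partial C'$ on the ray from $o$ through the query, and *tries* a supporting halfspace there. If this halfspace contains all the $v(z_i)$, it determines a valid answer. Otherwise the points outside it are revealed, and the oracle tries again.

Let $L=\lfloor\kappa W/(aN)\rfloor$, with $\kappa$ a small constant. Given the history, the unrevealed $z_i$ are uniform outside the sets already excluded. By (i), each of the first $L$ tries reveals at most $2aN$ points in expectation. With probability at least $0.9$, these tries reveal at most $20\kappa W\le L/2$ points. They then suffice to answer $L/2$ queries.

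Suppose that, in this event, the procedure announces the bound within $L/2$ calls. All the answers remain valid if $\phi$ is replaced by the gauge of the convex hull of $B_0$ and the boundary points used in the answers. The announcement must be true for this function too. So $D$ lies within distance $O(\varepsilon)$ of that hull.

Each boundary point is a convex combination of revealed points and one point of $C(a)$. Consequently, for every $b$, inequality (11) holds, with a larger constant, at a revealed point or at one of at most $L$ fixed points of $C(a)$.

Now take $b$ uniform in $[0,1]^d$. A point $v(z)$ satisfies (11) with probability $O(1/W)$. For $M\in C(a)$, the ellipsoid $\{u:u^TMu\le CW^{-2}\}$ has volume $O(W^{-k}/a)=O(a)$ by (ii). It contains the segment $[0,u_b]$ whenever (11) holds, so this has probability $O(a)$. Therefore

$$1\le O(\kappa)+O(La)=O(\kappa),$$

which is false for small $\kappa$.

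Thus some instance with a certificate of size $O(W\log W)$ and $\varepsilon=cW^{-3}$ requires at least $cW^{k/2}/\log W$ calls. ∎

This completes the proof of the Theorem.

**Remark 1.** The lower bound holds even if $D$ is given explicitly, and whatever reasoning the procedure uses. The procedure of Section 2 does not need to know $N$.

**Remark 2.** If $\bar x$ is feasible and the level $f(\bar x)-\varepsilon$ has a certificate of size $N$, the method proves $\bar x$ to be $2\varepsilon$-optimal within the stated number of calls. The Theorem does not address the cost of finding $\bar x$.

**Remark 3.** The constant in Lemma 1 comes from a compactness argument and is not explicit. For finitely many $n$, the first being $n=6$, we have determined $\alpha(n)$ only to within $1/2$.
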